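# Edge Connectivity Determines the Price of Mobility in Flickering Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flickering multi-armed bandit, the learner moves along the edges of a changing random graph and sees only the edges at its current arm. We determine the cost of this constraint, up to logarithmic factors, for every heterogeneous Erdős–Rényi network. Let $\lambda$ be the minimum cut of the edge probabilities, capped at one. We give a single local policy that does not know these probabilities and visits all $n$ arms in $O(n\log^5 n/\lambda)$ expected rounds. For constant $\lambda$, the previous general guarantee could be quadratic in $n$ and required known probabilities. The policy yields regret $\tilde O(\sqrt{nT}+n/\lambda)$ with no assumption on degrees or mixing. A matching lower bound holds around every network, as soon as the learner does not know where the edges of one minimum cut attach. For heterogeneous edge-Markovian graphs whose edges have spectral gap at least $\gamma$, the navigation cost is $\tilde O(n/(\gamma\lambda))$, which is also tight in the worst case.

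**Keywords:** Online Learning; Multi-Armed Bandits; Temporal Graph Exploration.

## 1. Introduction

A survey boat enters a flooded district to find the best site for a pumping station. Drifting debris opens and closes the channels between sites. Some channels are usually open, while others open so rarely that the crew will see them at most once. The crew has no chart of these frequencies and sees only the channels next to the boat. It must still inspect every site, return to the promising ones, and settle at the best.

Chakraborty, Rege, Monteleoni and Chen (2026a) formalized such problems as Flickering Multi-Armed Bandits (FMAB) and asked for the intrinsic cost of learning under local moves. Their algorithm explores by a lazy random walk, so its guarantees depend on how well that walk mixes. Slow mixing need not make a network hard. On a fixed lollipop graph a random walk needs order $n^3$ steps (Brightwell and Winkler, 1990), while depth-first search needs fewer than $2n$.

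Depth-first search does not carry over to flickering graphs. If each pair is present with probability $1/n$, going back along a specified edge takes $n$ rounds, and traversing a fixed spanning tree takes order $n^2$. A fast learner must wait for an edge into a *set* of useful arms. It must also choose these sets after seeing only polylogarithmically many edges at a typical arm, far too few to estimate the edge probabilities.

**Contributions.** We show that this can be done on every network.

1. One local policy covers every heterogeneous Erdős–Rényi (ER) network in $O(n\log^5n/\lambda)$ expected rounds, where $\lambda$ is the capped minimum cut (Theorem 1).
2. Mobility is therefore an additive cost. The regret is the classical $O(\sum_a\log T/\Delta(a))$ plus $\tilde O(n/\lambda)$ (Theorem 2).
3. The term $n/\lambda$ is necessary around every network (Theorem 3).
4. The upper bounds extend to edge-Markovian graphs with edge-specific rates, with a matching worst-case lower bound (Theorem 4).

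**Related work.** The heterogeneous ER analysis of Chakraborty et al. (2026a) assumes expected degrees of order at least $\log(nT)$. Its regret bound grows with the inverse square of a conductance and with $n/\Delta_{\min}^2$. Their edge-Markovian analysis assumes identical edges with disappearance probability $O(1/n)$, and their lower bounds do not depend on the edge probabilities. Chakraborty et al. (2026b) treat other graph processes under a mixing condition on the walk. Zhang, Johansson and Li (2023) study bandits on a known fixed graph.

The closest exploration result is due to Erlebach, Hoffmann and Kammer (2021, Theorem 6.1). When the probabilities are known and every cut has constant weight, they traverse a spanning tree in $O(m)$ expected rounds, or $O(m\log n)$ with high probability. Here $m$ counts the pairs of positive probability and can have order $n^2$. Their argument allows correlated edges, and in that generality Baguley et al. (2025) prove an $\Omega(n^2)$ lower bound for online explorers. To our knowledge, no near-linear bound was known for arbitrary independent edges, even with known probabilities. Akrida et al. (2020) compute optimal policies for reaching one target when the probabilities are known.

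Our proof draws on several existing ideas. Lemma 8 plays the role of the packing argument for nearest-neighbor tours (Rosenkrantz, Stearns and Lewis, 1977). It uses sparse connectivity certificates (Nagamochi and Ibaraki, 1992), cut counting (Karger and Stein, 1996), and recursive splitting in the spirit of Chekuri, Khanna and Shepherd (2005). Lemma 9 combines the description-length method of adaptive data analysis (Dwork et al., 2015) with a leave-one-out argument, as used in planning by Agarwal, Kakade and Yang (2020). The elimination schedule is standard (Auer and Ortner, 2010).

## 2. Models and Problem Formulation

There are $n\ge2$ arms $A=\{1,\dots,n\}$. Each arm $a$ has i.i.d. rewards in $[0,1]$ with mean $\mu(a)$, independent of the graphs. The best arm $a^*$ is unique. We write $\Delta(a)=\mu(a^*)-\mu(a)$ and $\Delta_{\min}=\min_{a\ne a^*}\Delta(a)$.

The learner knows $A$, the horizon $T\ge2$ and its starting arm $a_0$. In round $t$ it observes only the set $L_t(a_{t-1})$, which consists of $a_{t-1}$ and its neighbors in the undirected graph $G_t$. It chooses $a_t$ from this set and receives a reward $r_t(a_t)$. The regret is
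$$R(T)=\sum_{t=1}^T\big(\mu(a^*)-r_t(a_t)\big).$$
All implicit constants are absolute, and $\tilde O,\tilde\Theta$ hide powers of $\log n$ and $\log T$.

**Erdős–Rényi graph process.** An unknown symmetric matrix $P=(p_{xy})$ has entries in $[0,1]$ and zero diagonal. The pair $\{x,y\}$ is present with probability $p_{xy}$, independently across pairs and rounds. For symmetric weights $c$, put
$$c(x,S)=\sum_{y\in S}c_{xy},\qquad c(\partial S)=\sum_{x\notin S}c(x,S).$$
The *connectivity* of the network is
$$\lambda=\lambda(P)=\min\Big\{1,\ \min_{\emptyset\ne S\subsetneq A}p(\partial S)\Big\}.$$
We assume only that $\lambda>0$, which is necessary for all arms to be reachable. The individual graphs $G_t$ may be disconnected or empty.

**Edge-Markovian graph process.** Each pair $e$ follows an independent two-state chain. It appears with probability $\alpha_e$ when absent and disappears with probability $\beta_e$ when present. The initial graph is arbitrary. The process has *gap at least* $\gamma\in(0,1]$ if $|1-\alpha_e-\beta_e|\le1-\gamma$ for every $e$. Its connectivity is $\lambda(P)$ for the stationary probabilities $p_e=\alpha_e/(\alpha_e+\beta_e)$.

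## 3. A Ticket-Based Learning Algorithm

The algorithm has three layers. A *run* tries to visit every arm, given a guess of $\lambda$. A *tour* repeats runs with decreasing guesses. An elimination schedule uses tours to collect rewards.

A run with guess $\hat\lambda\in(0,1]$ uses the parameters
$$\ell=\lceil\log_2n\rceil,\qquad b=20\ell,\qquad \Lambda=120\ell^2,\qquad H=\lceil4b\Lambda/\hat\lambda\rceil .$$
It has *stages* $j=1,\dots,\ell$, with
$$k_j=\lceil2^{\ell-j-1}\rceil,\qquad h_j=\Big\lfloor\frac{5\Lambda n}{k_j\ell}\Big\rfloor .$$
A block of $H$ rounds is a *period*.

**Tickets.** While the learner is at $x$, each neighbor seen in each round counts as one *sighting*. A *record* of length $\tau$ at $x$ lists the sightings during $\tau$ periods spent at $x$.

A *rate* is a power of two $\theta$ with $2^{-\ell}\le\theta\le\Lambda n$. Its *length* and *weight* are
$$\tau=\max\{1,1/\theta\},\qquad u=\max\{1,\theta\}.$$
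For every stage, arm and rate, the learner independently issues a *ticket* with probability $1/\tau$. Each ticket receives its own record of length $\tau$ at its arm. The ticket *certifies* a set $S$ if this record contains at least $bu$ sightings of arms in $S$. This is evidence that a wait of $\tau$ periods will reveal an edge into $S$. Long tickets are rare, so every rate costs one period per arm and stage on average.

**Balls.** For a collection $\mathcal T$ of tickets and a set $D\subseteq A$, define $B_s=B_s(D;\mathcal T)$ by $B_0=D$ and
$$B_s=B_{s-1}\cup\{x:\text{ some ticket of }\mathcal T\text{ at }x\text{, of length }\tau\le s\text{, certifies }B_{s-\tau}\}.$$
Induction on $s$ gives three properties.

- **(B1)** $B_s(D;\mathcal T)$ is increasing in $s$, $D$ and $\mathcal T$.
- **(B2)** Tickets at arms of $D$ have no effect on the balls.
- **(B3)** If $x\notin B_s$, deleting tickets at $x$ does not change $B_0,\dots,B_s$.

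**A run.** The learner maintains the set $D_0$ of unsurveyed arms, initially $A$, and the collections $\mathcal T_j$ of uncancelled stage-$j$ tickets. These define nested *zones*
$$D_j=B_{h_j}(D_{j-1};\mathcal T_j),\qquad j=1,\dots,\ell .$$
By (B2), the zones can be computed from the records at surveyed arms. At its current arm $x$, the learner finds the least $j$ with $x\in D_j$ and takes a *stage-$j$ step*.

- **Survey ($j=0$).** Stay at $x$ and fill the records of all its tickets, one after another. Remove $x$ from $D_0$. If $D_0$ is now empty, the run succeeds.
- **Navigation ($j\ge1$).** Let $s$ be least with $x\in B_s(D_{j-1};\mathcal T_j)$. Choose a ticket of $\mathcal T_j$ at $x$, of length $\tau\le s$, that certifies $S=B_{s-\tau}(D_{j-1};\mathcal T_j)$. Wait at most $\tau$ periods, and move to the first arm of $S$ that is sighted. If none is sighted, the step is a *miss*, and the ticket is permanently cancelled.

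Ties are broken by a fixed rule. If $x$ lies in no zone, the run aborts. Every step can be computed in polynomial time.

**A tour.** Perform fresh runs with $\hat\lambda=1,\frac12,\frac14,\dots$, cutting each off after $27\Lambda n$ of its periods. The tour ends when a run succeeds.

**Elimination.** Initially all arms are active. Phase $m=1,2,\dots$ proceeds as follows.

- If at least two arms are active, perform a tour. On first reaching each active arm, suspend the tour and pull that arm $s_m=\lceil8\cdot4^m\ln T\rceil$ times. Afterwards, deactivate every arm whose average over these pulls is more than $2^{-m}$ below the largest such average.
- If one arm is active, perform a tour until that arm is reached, and stay there.

## 4. Performance Guarantees

### 4.1 Cover Time for i.i.d. Erdős–Rényi Graphs

**Theorem 1 (Near-Linear Exploration).** *For every $P$ with $\lambda(P)>0$ and every starting arm, a tour visits all arms and has expected duration*
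$$O\!\left(\frac{n\log^5n}{\lambda(P)}\right).$$
*The tour uses no information about $P$.*

*Proof (Sketch).* Appendix A gives the full proof. Zones only shrink. We count how often $D_j$ shrinks so as to exclude the learner, and show that the bound on this count halves from one stage to the next.

There are two ways to be excluded. First, the learner may drop out of $D_{j-1}$ and find that zone already too far away. Each arm where this happens is far from all later such arms, and a packing lemma bounds their number. Second, a stage-$j$ ticket may miss. Tickets are reused on sets that depend on their own records, so misses cannot be ruled out. However, the history of $D_{j-1}$ depends on stage-$j$ data only through the few arms at which the learner re-enters it. A union bound over these arms shows that misses are rare.

Stage $j$ then makes $O(k_j)$ journeys of at most $h_j$ periods each, and the last zone never excludes the learner. ∎

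**Remark.** Some logarithmic factor is necessary. If $p_{xy}=1/(n-1)$ for all pairs and $i$ arms are unvisited, a round reaches one of them with probability at most $i/(n-1)$. Every policy therefore needs $\Omega(n\log n)$ expected rounds, although $\lambda=1$.

### 4.2 Regret for FMAB with i.i.d. Erdős–Rényi Graphs

**Theorem 2 (Regret for ER Graphs).** *For every $P$ with $\lambda=\lambda(P)>0$, the algorithm satisfies*
$$\mathbb E[R(T)]=O\Bigg(\underbrace{\min\Big\{\sum_{a\ne a^*}\frac{\log T}{\Delta(a)},\ \sqrt{nT\log T}\Big\}}_{\text{Statistical Cost}}+\underbrace{\frac{n\log^5n}{\lambda}\,\log\min\Big\{T,\frac2{\Delta_{\min}}\Big\}}_{\text{Navigation Cost}}\Bigg).$$

The proof is in Appendix B. The network does not enter the statistical cost, and for a fixed instance the navigation cost stays bounded as $T$ grows.

For the converse, fix any $P$ and let $S$ be a side of a minimum cut with $|S|\ge n/2$. For a permutation $\pi$ of $S$, define $P^\pi$ by setting
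$$p^\pi_{xz}=p^\pi_{zx}=p_{\pi(x)z}\qquad(x\in S,\ z\notin S)$$
and leaving all other entries unchanged. This changes only where the cut edges attach to $S$.

**Theorem 3 (Lower Bound Around Every Network).** *Let $\lambda=\lambda(P)>0$. Every $P^\pi$ has connectivity in $[\lambda/2,\lambda]$. For every learner, even one that knows $P$ and $S$, there are a permutation $\pi$, a starting arm and Bernoulli rewards such that, under $P^\pi$,*
$$\mathbb E[R(T)]=\Omega\big(\min\{T,\ \sqrt{nT}+n/\lambda\}\big).$$

The proof is in Appendix D.

**Remark (Near-Optimality).** For every $P$, Theorems 2 and 3 show that the minimax regret over the family $\{P^\pi\}_\pi$ is
$$\tilde\Theta\big(\min\{T,\ \sqrt{nT}+n/\lambda(P)\}\big).$$
One algorithm attains this rate for all $P$ at once. Some uncertainty is needed for a lower bound that holds around every network, since a learner told exactly where a single weak edge lies can go and wait for it.

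### 4.3 Regret for FMAB with Edge-Markovian Graphs

**Theorem 4 (Regret for Edge-Markovian Graphs).** *Suppose the process has gap at least $\gamma$ and connectivity $\lambda>0$. A learner that knows only $\gamma$ achieves the bound of Theorem 2, with the navigation cost multiplied by $O(\gamma^{-1}\log T)$.*

*For every $\gamma\in(0,1]$ and $\lambda\in(0,1/2]$, the minimax regret over processes with gap at least $\gamma$ and connectivity at least $\lambda$ is*
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{nT}+\frac n{\gamma\lambda}\Big\}\Big).$$

The upper bound is proved in Appendix C and the lower bound in Appendix D. No stickiness or density condition is needed. Unlike Theorem 3, this lower bound is a worst case over the class, and particular processes, such as dense sticky ones, can be easier.

## 5. Conclusion

On independent flickering edges, the price of mobility is $n/\lambda$ up to logarithmic factors. It adds to the statistical cost of learning, and it can be achieved without estimating the network and without any mixing assumption. We have not optimized the constants or the power of $\log n$. Open questions include the exact logarithmic factor and a network-by-network characterization for edge-Markovian processes.

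## Appendix A. Cover Time Analysis: Heterogeneous ER Graphs

### A.1 Notation and Basic Estimates

Until the last paragraph of this appendix, we analyze one run with $\hat\lambda\le\lambda$ and no time cutoff. We use the following elementary bounds:

- $1\le k_j\le n/2$ for every stage;
- the number of rates is at most $\ell+1+\log_2(\Lambda n)\le4\ell+8\le12\ell\le12n$.

**Probability space.** First decide which tickets are issued. For each ticket, draw its record and an infinite sequence of further records of the same length, called its *windows*. All of these are independent. The $w$-th navigation step that uses a ticket reads its $w$-th window, stopping at the first sighting in the required set. Each round of the real process shows a fresh independent neighborhood of the current arm, so this construction gives the run its correct law.

Let $M$ be the total length of the issued tickets with $\tau\ge2$, over all stages. There are $\ell$ rates below one, so $\mathbb E M=n\ell^2$ and
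$$\mathbb P(M>\Lambda n)\le1/120. \tag{1}$$

**Lemma 5 (Sparse Certificate).** *There are symmetric weights $0\le c_{xy}\le p_{xy}/\hat\lambda$ such that every cut has weight at least $1$ and $\sum_xc(x,A)\le2n$.*

*Proof.* The weights $p/\hat\lambda$ satisfy the cut condition. Among all symmetric weights between $0$ and $p/\hat\lambda$ that satisfy it, choose $c$ with least total weight. Every pair of positive weight then crosses a cut of weight exactly $1$.

Start with the one-part partition of $A$. While a positive pair lies inside a part, refine the partition by such a cut through that pair. There are at most $n-1$ refinements, and every positive pair crosses one of the chosen cuts. Hence the total weight of all pairs is at most $n-1$. ∎

We fix these weights $c$, which are used only in the analysis. We also use the following published result.

**Cut counting** (Karger and Stein, 1996). *In a graph on $n$ vertices with nonnegative weights and minimum cut at least $1$, for every integer $q\ge1$, at most $n^{2q}$ cuts have weight at most $q$.*

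**Lemma 6 (One Ticket).** *Fix a set $S$ and an issued ticket at $x$ with rate $\theta$, length $\tau$ and weight $u$.*

1. *If $\theta\le\Lambda c(x,S)$, the ticket fails to certify $S$ with probability at most $e^{-bu}$.*
2. *The probability that it certifies $S$ while a specified window contains no sighting in $S$ is at most $2^{-bu}$.*

*Proof.* The number $N$ of sightings in $S$ in the record is a sum of independent Bernoulli variables. Call their means $q_i$. In case 1,
$$\mathbb EN=\tau Hp(x,S)\ge4b\Lambda\tau c(x,S)\ge4b\tau\theta=4bu .$$
Therefore $\mathbb P(N<bu)\le2^{bu}\,\mathbb E2^{-N}\le2^{bu}e^{-2bu}\le e^{-bu}$.

In case 2, the window is an independent copy of the record. The probability is at most
$$2^{-bu}\,\mathbb E[2^N]\,\mathbb P(N=0)=2^{-bu}\prod_i(1+q_i)(1-q_i)\le2^{-bu}.\qquad∎$$

### A.2 Packing Guarantees

**Analysis overview.** We show that every sufficiently long sequence of arms contains one that is close to the set of its successors. Lemma 7 finds a large flow that respects the order of the sequence. Lemma 8 converts this flow into a bound on ticket distance.

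**Lemma 7 (Ordered Linking).** *Let $y_1,\dots,y_{k+1}$ be distinct arms, with $k\ge1$. There are a partition of $A$ into regions and disjoint nonempty sets $X,Y\subseteq\{y_1,\dots,y_{k+1}\}$ with the following properties. Here $c'$ denotes $c$ restricted to pairs inside regions.*

1. *If $y_i\in X$ and $y_m\in Y$ lie in the same region, then $i<m$. Moreover, $y_{k+1}\notin X$.*
2. *The pairs joining different regions have total weight at most $(k+1)/2$.*
3. *If $Y\subseteq S\subseteq A\setminus X$, then $c'(\partial S)\ge(k+1)/(2\ell)$.*

*Proof.* Call the $y_i$ terminals, and begin with the single region $A$. In each iteration, consider every region with at least two terminals. Divide its terminals, in their given order, into an earlier and a later half, as evenly as possible. Split the region along a minimum cut, within that region, that separates the two halves.

After at most $\ell$ iterations there are $k+1$ regions. Each has boundary weight at least $1$, so the total weight cut is at least $(k+1)/2$. Some iteration therefore cuts weight at least $(k+1)/(2\ell)$.

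Take the partition just before the first such iteration. Let $X$ be the union of the earlier halves in that iteration and $Y$ the union of the later halves. Property 1 is immediate. Property 2 follows by summing over the preceding iterations. A set $S$ as in property 3 separates the two halves in every region being split, so $c'(\partial S)$ is at least the weight cut in that iteration. ∎

**Lemma 8 (Packing).** *Fix a stage $j$ and put $k=k_j$, $h=h_j$. With probability at least $1-2n^{-12}$, either $M>\Lambda n$ or the following holds.*

*For every sequence $y_1,\dots,y_{k+1}$ of distinct arms, and every collection $\mathcal T$ obtained from the issued stage-$j$ tickets by deleting total weight less than $k$, there is an $i\le k$ with*
$$y_i\in B_h(\{y_{i+1},\dots,y_{k+1}\};\mathcal T).$$

*Proof.* For each sequence, fix the objects given by Lemma 7. They do not depend on the tickets. Write $Q(x)$ for the region containing $x$. Call a ticket at $x$ *modest* if its rate is at most $\Lambda c(x,A)$.

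For $Y\subseteq S\subseteq A\setminus X$, let $Z(S)$ be the total weight of the modest stage-$j$ tickets that lie at arms $x\notin S$ and certify $S\cap Q(x)$.

**Step 1: One set.** For $x\notin S$, put $\rho_x=\Lambda c(x,S\cap Q(x))$. Then $\sum_{x\notin S}\rho_x=\Lambda c'(\partial S)$, and the arms with $\rho_x<1/n$ contribute less than $1$ to this sum.

For each remaining arm, there is a rate $\theta$ with $\theta\le\rho_x<2\theta$. Let $Z_x$ be the contribution to $Z(S)$ of the possible ticket at $x$ with this rate. If that ticket is issued, it is modest, and Lemma 6 bounds the conditional expectation of $e^{-Z_x}$ by
$$e^{-u}+e^{-bu}\le e^{-u/2}.$$
If $\theta\ge1$, the ticket is always issued and $u=\theta$. If $\theta<1$, it is issued with probability $\theta$ and $u=1$, so
$$\mathbb Ee^{-Z_x}\le1-\theta(1-e^{-1/2})\le e^{-\theta/3}.$$
In both cases $\mathbb Ee^{-Z_x}\le e^{-\rho_x/6}$. Independence across arms gives
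$$\mathbb Ee^{-Z(S)}\le\exp\big(\tfrac16-20\ell^2c'(\partial S)\big).$$

Put $q=\lfloor2\ell c'(\partial S)\rfloor$. Lemma 7 gives $q\ge k+1\ge2$. By Markov's inequality,
$$\mathbb P\big(Z(S)<2k\ell\big)\le\exp\big(2k\ell+\tfrac16-10q\ell\big)\le e^{-8q\ell}\le n^{-11q}.$$

**Step 2: All sets and sequences.** A set with a given value of $q$ satisfies
$$c(\partial S)\le\frac{q+1}{2\ell}+\frac{k+1}2\le q+1 .$$
By cut counting, each sequence has at most $2n^{2q+2}\le n^{4q}$ such sets. There are at most $n^{k+1}\le n^q$ sequences. Outside an event of probability at most $\sum_{q\ge2}n^{-6q}\le2n^{-12}$, we therefore have
$$Z(S)\ge2k\ell\quad\text{for every sequence and every }S\text{ with }Y\subseteq S\subseteq A\setminus X. \tag{2}$$

**Step 3: From cuts to distances.** Assume (2) and $M\le\Lambda n$. Fix a sequence and a collection $\mathcal T$. Define $S_0=Y$ and
$$S_s=S_{s-1}\cup\{x:\text{ some ticket of }\mathcal T\text{ at }x\text{, of length }\tau\le s\text{, certifies }S_{s-\tau}\cap Q(x)\}.$$

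Suppose that $S_h$ is disjoint from $X$. Then for each $s=0,\dots,h$, the tickets of $\mathcal T$ counted in $Z(S_s)$ have total weight at least $2k\ell-k\ge k\ell$.

If a ticket of $\mathcal T$ at $x$ is counted at index $s$, then $x\notin S_s$ and $x\in S_{s+\tau}$. Each ticket is thus counted for at most $\tau$ indices. The modest stage-$j$ tickets of length one at $x$ have distinct powers of two as weights, so their total weight is at most $2\Lambda c(x,A)$. All longer tickets have weight one. Hence
$$(h+1)k\ell\le\sum_{\text{modest}}u\tau\le M+2\Lambda\sum_xc(x,A)\le5\Lambda n .$$
This contradicts the definition of $h$.

So some $y_i\in X$ lies in $S_h$. Let $Q$ be its region. Induction on $s$ gives $S_s\cap Q\subseteq B_s(Y\cap Q;\mathcal T)$. By Lemma 7, $i\le k$ and $Y\cap Q\subseteq\{y_{i+1},\dots,y_{k+1}\}$. Property (B1) completes the proof. ∎

### A.3 Bounding the Misses

By (B1), every zone only shrinks during the run. A move never takes the learner out of a zone. Indeed, if the learner is in $D_j$, it takes a step of some stage $j'\le j$, and a move in that step ends in $D_{j'}\subseteq D_j$.

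We say that the learner *falls from $D_j$* when a survey or a miss removes its current arm from $D_j$. The final survey of a successful run is not counted. An *excursion from $D_{j-1}$* lasts from a fall from $D_{j-1}$ until the learner next enters that zone, or until the run ends.

All stage-$j$ steps occur during excursions from $D_{j-1}$. No step of a lower stage occurs during such an excursion, so $D_0,\dots,D_{j-1}$ stay fixed throughout it.

Divide the stage-$j$ steps into *legs*, ending a leg at each miss and at each entry into $D_{j-1}$. Within a leg, $D_{j-1}$ and $\mathcal T_j$ are fixed. Each move lowers the learner's ball index $s$ by at least the length of the ticket used. Consequently,
$$\text{a stage-}j\text{ leg uses each ticket at most once and lasts at most }h_j\text{ periods.} \tag{3}$$

**Lemma 9 (Few Misses).** *Fix a stage $j$ and put $k=k_j$. The probability that stage-$j$ tickets of total weight at least $k$ are cancelled during the first $4k$ excursions from $D_{j-1}$ is at most $n^{-4}$.*

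*Proof.* Condition on which tickets are issued, and on all records and windows of stages below $j$.

**Step 1: A short transcript.** Suppose the event occurs. Let $\sigma_1,\dots,\sigma_m$ be the shortest initial sequence of cancelled stage-$j$ tickets with total weight at least $k$. These tickets are distinct, and $m\le k$. At most $5k$ legs begin up to the $m$-th miss. By (3), no ticket has been used more than $5k$ times by then.

The *transcript* consists of:

- the arms $z_1,\dots,z_{4k}$ at which the first $4k$ excursions end, with arbitrary entries where there is no such re-entry;
- the number $m$;
- for each $i\le m$, the ticket $\sigma_i$, the number $e_i\le4k$ of the excursion in which it missed, the number $w_i\le5k$ of the window it read, and the cardinality of the set it was waiting for.

There are at most $12n^2$ stage-$j$ tickets, and $k\le n/2$. The number of possible transcripts is therefore at most
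$$n^{4k}\cdot k\cdot(12n^2\cdot4k\cdot5k\cdot n)^k\le n^{4k}\cdot n^k\cdot(60n^5)^k\le n^{16k}.$$

**Step 2: The transcript determines the targets.** Fix a transcript. While the learner is in $D_{j-1}$, its moves and the changes to $D_0,\dots,D_{j-1}$ depend only on the data on which we conditioned. During an excursion, none of the lower-stage state changes.

We can therefore replay the lower stages, placing the learner at $z_e$ after its $e$-th fall from $D_{j-1}$. This determines the value $D^{(e)}$ of $D_{j-1}$ during excursion $e$, without using any record or window of stage $j$ or higher. Discard transcripts for which the replay cannot reach excursion $\max_ie_i$.

Let $\mathcal T^{(i)}$ consist of the issued stage-$j$ tickets other than $\sigma_1,\dots,\sigma_i$. The balls $B_s(D^{(e_i)};\mathcal T^{(i)})$, $s\ge0$, are nested. Define $S_i$ to be the one with the cardinality specified in the transcript, or the empty set if there is none.

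In a run that produces this transcript, $S_i$ is exactly the set awaited at the $i$-th miss. That set was a ball for $\mathcal T^{(i-1)}$ which did not contain the arm of $\sigma_i$. By (B3), deleting $\sigma_i$ does not change it.

**Step 3: Revealing the tickets in reverse order.** Let $E_i$ be the event that $\sigma_i$ certifies $S_i$ and that its window $w_i$ has no sighting in $S_i$. The transcript can occur only if all the $E_i$ hold.

Reveal the records of $\mathcal T^{(m)}$. Then reveal the record and windows of $\sigma_m$, then those of $\sigma_{m-1}$, and so on. Just before $\sigma_i$ is revealed, the set $S_i$ and the events $E_{i+1},\dots,E_m$ are determined. The data of $\sigma_i$ are independent of everything revealed so far. Writing $u_i$ for its weight, Lemma 6 gives
$$\mathbb P(E_1\cap\dots\cap E_m)\le\prod_{i=1}^m2^{-bu_i}\le2^{-bk}\le n^{-20k}.$$
A union bound over transcripts gives $n^{-4k}\le n^{-4}$. ∎

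### A.4 Final Cover Time Bound

*Proof of Theorem 1.* Work on the event that $M\le\Lambda n$, that the packing property of Lemma 8 holds at every stage, and that the event of Lemma 9 occurs at no stage. By (1), this event fails with probability at most
$$\tfrac1{120}+\ell\,(2n^{-12}+n^{-4})<\tfrac14 .$$

**Step 1: Counting falls.** Let $F_j$ be the number of falls from $D_j$. We prove by induction that
$$F_j<2^{\ell-j},\qquad j=0,\dots,\ell. \tag{4}$$
The base case is $F_0\le n-1<2^\ell$.

Assume (4) for $j-1$, and put $k=k_j$. There are fewer than $2^{\ell-j+1}\le4k$ excursions from $D_{j-1}$. By Lemma 9, the stage-$j$ tickets cancelled in the whole run have total weight less than $k$. In particular, there are at most $k-1$ stage-$j$ misses. Let $\mathcal T$ be the collection of stage-$j$ tickets that are never cancelled.

A fall from $D_j$ is caused either by a stage-$j$ miss or by a step of a lower stage. Suppose there are $k$ falls of the second kind, at arms $y_1,\dots,y_k$ in chronological order. Let $y_{k+1}$ be an arm that is still unsurveyed after the last of them.

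Each $y_i$ with $i\le k$ belongs to $D_{j-1}$ just before its fall. Since zones only shrink, immediately after the $i$-th fall we have
$$\{y_{i+1},\dots,y_{k+1}\}\subseteq D_{j-1},\qquad y_i\notin D_j=B_{h_j}(D_{j-1};\mathcal T_j).$$
Thus the arms $y_1,\dots,y_{k+1}$ are distinct. Since $\mathcal T\subseteq\mathcal T_j$ at all times, (B1) gives
$$y_i\notin B_{h_j}(\{y_{i+1},\dots,y_{k+1}\};\mathcal T)\qquad\text{for every }i\le k .$$
This contradicts Lemma 8. Hence $F_j\le2(k-1)<2^{\ell-j}$, which proves (4).

**Step 2: Duration of a run.** By (4), $F_\ell=0$, so the run never aborts. Every stage-$j$ leg ends with a miss or with the end of an excursion from $D_{j-1}$, so there are at most $5k_j$ such legs. By (3), navigation takes at most
$$\sum_{j=1}^\ell5k_jh_j\le25\Lambda n$$
periods. Surveys take at most $M+12n\ell^2\le2\Lambda n$ periods.

With probability at least $3/4$, the run therefore succeeds within $27\Lambda n$ periods, which is $O(n\ell^5/\hat\lambda)$ rounds.

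**Step 3: Unknown connectivity.** The first guess satisfying $\hat\lambda\le\lambda$ is at least $\lambda/2$. All runs up to and including that one take $O(n\ell^5/\lambda)$ rounds in total. From that run on, each run fails with conditional probability at most $1/4$, whatever its starting arm. The expected duration of the tour is thus
$$O\Big(\frac{n\ell^5}{\lambda}\sum_{i\ge0}2^i4^{-i}\Big)=O\Big(\frac{n\log^5n}{\lambda}\Big).\qquad∎$$

## Appendix B. Regret Analysis: Heterogeneous ER Graphs

*Proof of Theorem 2.* If $T<n$, the bound follows from $\mathbb E[R(T)]\le T$. Assume $T\ge n$.

Suspending a tour does not change its law, because the graphs are i.i.d. By Theorem 1, each tour has conditional expected duration $O(n\log^5n/\lambda)$, excluding the suspensions. A completed phase $m$ lasts at least $4^m$ rounds, so at most $1+\log_2T\le T$ phases begin within the horizon.

**Estimation.** By Hoeffding's inequality, an average computed in phase $m$ differs from its mean by more than $2^{-m-1}$ with probability at most
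$$2\exp(-2s_m4^{-m-1})\le2T^{-4}.$$
With probability at least $1-2T^{-2}$, all averages computed within the horizon are accurate to this tolerance. The complementary event contributes at most $1$ to $\mathbb E[R(T)]=\mathbb E\sum_t\Delta(a_t)$.

When all averages are accurate, $a^*$ is never deactivated, and every arm active in phase $m$ has $\Delta(a)\le2^{2-m}$.

**Statistical cost.** On this event, the number of pulls of $a\ne a^*$ during suspensions is at most
$$\sum_{m:\,2^m\le4/\Delta(a)}s_m=O\Big(\frac{\log T}{\Delta(a)^2}\Big).$$
These pulls cost $O(\sum_{a\ne a^*}\log T/\Delta(a))$. For any $\varepsilon>0$, they also cost at most $\varepsilon T+O(n\log T/\varepsilon)$, by treating gaps below and above $\varepsilon$ separately. Taking $\varepsilon=\sqrt{n\log T/T}$ gives $O(\sqrt{nT\log T})$.

**Navigation cost.** On the same event, the number of tours is at most the deterministic quantity
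$$1+\min\{\log_2T,\ \log_2(4/\Delta_{\min})\}.$$
Each tour round costs at most $1$, and no regret accrues once the learner settles at $a^*$. Multiplying by the bound on the expected duration of a tour proves the theorem. ∎

## Appendix C. Regret Analysis: Edge-Markovian Graphs

*Proof of the upper bound in Theorem 4.* We may again assume $T\ge n$. Put $g=\lceil\gamma^{-1}\ln(n^2T^2)\rceil$. Before every round of a tour, the learner stays where it is for $g$ rounds and ignores what it sees. The pulls made during suspensions are unchanged.

From either state, the law of edge $e$ after at least $g$ steps is within total variation distance $(1-\gamma)^g$ of $\mathrm{Bernoulli}(p_e)$. The edges evolve independently. Hence, conditionally on everything before the idle block, the graph in the next tour round is within total variation distance
$$n^2(1-\gamma)^g\le T^{-2}$$
of the ER law with matrix $P$.

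Couple these graphs one at a time with i.i.d. ER graphs. The coupling fails within the horizon with probability at most $1/T$, which costs at most $1$ in expected regret. In the coupled process, the proof of Appendix B applies with each tour round charged $g+1=O(\gamma^{-1}\log T)$. ∎

## Appendix D. Intrinsic Hardness of Navigation Under Local Moves

We use the classical lower bound of Auer et al. (2002). For every unrestricted learner with $n\ge2$ arms, some Bernoulli instance with a unique best arm has expected regret $\Omega(\min\{T,\sqrt{nT}\})$. An unrestricted learner can simulate any of our graph processes, so this bound holds on every network.

Since the larger of $\min\{T,x\}$ and $\min\{T,y\}$ is at least $\frac12\min\{T,x+y\}$, it remains to prove the navigation terms separately.

*Proof of Theorem 3.* Let $\lambda_0=p(\partial S)$ be the uncapped minimum cut.

**Connectivity.** The cut $S$ still has weight $\lambda_0$ under $P^\pi$. Every other cut splits $S$ or $A\setminus S$ into two nonempty sets $S_1,S_2$. The weight between these sets is not changed by $\pi$, and it equals
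$$\tfrac12\big(p(\partial S_1)+p(\partial S_2)-\lambda_0\big)\ge\lambda_0/2 .$$
Hence $\lambda/2\le\lambda(P^\pi)\le\lambda$.

**Navigation.** If $\lambda\ge1/8$, then $\min\{T,n/\lambda\}\le8\min\{T,\sqrt{nT}\}$, and the classical bound suffices. So assume $\lambda=\lambda_0<1/8$.

Start the learner in $S$. Give one arm outside $S$ reward $1$ and every other arm reward $0$. Choose $\pi$ uniformly at random.

Couple the run under $P^\pi$ with a reference run in which all edges across the cut are deleted. The reference run stays in $S$ and is independent of $\pi$ and of the cut edges. The two runs agree until a cut edge is present at the reference learner's current arm. For each fixed $x\in S$,
$$\mathbb E_\pi\,p^\pi(x,A\setminus S)=\frac{\lambda}{|S|}\le\frac{2\lambda}n .$$
The runs therefore separate by round $t$ with probability at most $2t\lambda/n$. For every $t\le n/(4\lambda)$, the learner is still in $S$ with probability at least $1/2$. Averaged over $\pi$, the regret is at least
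$$\tfrac12\min\{T,\lfloor n/(4\lambda)\rfloor\}=\Omega(\min\{T,n/\lambda\}),$$
and some $\pi$ attains this average. ∎

*Proof of the lower bound in Theorem 4.* Give each edge of the path $1,2,\dots,n$ the rates $\alpha=\gamma\lambda$ and $\beta=\gamma(1-\lambda)$. Give every other pair the rates $\alpha_e=0$ and $\beta_e=1$. This process has gap at least $\gamma$ and connectivity $\lambda$. Start it in stationarity, start the learner at arm $1$, and let arm $n$ have reward $1$ and all other arms reward $0$.

Put $w=\lceil1/(2\alpha)\rceil$. For $i<n$, let $\xi_i=1$ if the learner never reaches $i$, or if the edge $\{i,i+1\}$ is absent in each of the $w$ rounds after its first arrival at $i$. Otherwise let $\xi_i=0$.

The learner has not observed this edge before that arrival, so the arrival time is independent of the edge's trajectory. By stationarity,
$$\mathbb E\xi_i\ge(1-\lambda)(1-\alpha)^{w-1}\ge\tfrac14 .$$
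Since $0\le\sum_i\xi_i\le n-1$, it follows that $\sum_i\xi_i\ge(n-1)/8$ with probability at least $1/7$. On that event, the learner receives no reward for at least $w(n-1)/8$ rounds. Therefore
$$\mathbb E[R(T)]\ge\frac17\min\Big\{T,\ \frac{n-1}{16\gamma\lambda}\Big\}.$$
Together with the classical bound and Appendix C, this proves Theorem 4. ∎
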